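\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\CCC}{\mathcal C}
\newcommand{\DDD}{\mathcal D}
\newcommand{\GGG}{\mathcal G}
\newcommand{\HHH}{\mathcal H}
\newcommand{\error}{{\rm error}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\RepDim}{\operatorname{RepDim}}
\newcommand{\QRepDim}{\operatorname{QRepDim}}
\newcommand{\sub}{{\tt SUB}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

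\begin{document}
\begin{titlepage}
\title{The Sample Complexity of Private Learners\\ with Quantum Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Beimel, Nissim, and Stemmer proved that the representation dimension of a concept class determines how many examples are needed to learn it with pure differential privacy. Their lower bound assumes that the published hypothesis is classical. We study learners that receive ordinary classical examples but publish a quantum state, to be measured once a test point is known. Privacy must hold against every measurement of this state.

We show that such learners can use exponentially fewer examples, even if the classical learner is granted {\em approximate} privacy. For a partial concept class defined by subspaces of $\R^N$, a purely private learner with a quantum hypothesis needs only $O(\log N)$ examples, as few as without privacy. Every $(1,\frac1{20m})$-private learner with a classical hypothesis needs $m=N^{\Omega(1)}$ examples. The gap can never be more than exponential. The upper bound rests on a noncommutative exponential mechanism, which publishes a geometric mean of matrices as a quantum state.

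For total concept classes we define a {\em quantum representation dimension}, and prove that it characterizes the sample complexity of pure private learning with quantum hypotheses up to a square. It follows that some total classes are privately learnable from exponentially fewer examples than their representation dimension.
\end{abstract}
\end{titlepage}

\tableofcontents
\newpage

\section{Introduction}

A private learner~\cite{KLNRS} turns labeled examples into a hypothesis that can be published without violating differential privacy~\cite{DMNS}. For pure privacy, the cost of doing so was determined by Beimel, Nissim, and Stemmer~\cite{BNS}. A learner that succeeds with $m$ examples must, even on a dummy database, output a good hypothesis with probability $e^{-O(m)}$. Hence $e^{O(m)}$ hypotheses drawn without looking at the data are likely to include a good one, and the exponential mechanism~\cite{MT} can select it. The logarithm of the length of the shortest such random list is the representation dimension $\RepDim$, and it equals the sample complexity up to constants.

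This argument makes no assumption on how the learner computes. It does assume that what the learner publishes is classical. We ask whether the resulting cost is a cost of privacy, or a cost of that assumption. Suppose the learner publishes a quantum state. A user who later wishes to classify a point $x$ performs a measurement that depends on $x$. An attacker may perform any measurement at all, and the outcome must be differentially private in the usual sense. The data, the privacy guarantee, and the prediction task are unchanged, and the learner takes no part after publication.

If the measurement were known in advance, the learner could perform it, and nothing would be gained. In learning it is not known in advance, and we show that the gain can then be exponential.

\subsection{Related Work}

In this section and the next we treat the accuracy and the privacy parameter $\epsilon$ as constants.

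Feldman and Xiao~\cite{FX} showed that $\RepDim(\CCC)$ is, up to constants, the public-coin one-way communication complexity of computing $c(x)$ when the sender holds $c\in\CCC$ and the receiver holds $x$. They deduced that it is at least of the order of the Littlestone dimension $\Ldim(\CCC)$. Under approximate privacy, communication lower bounds no longer apply. A total class is then learnable exactly when its Littlestone dimension is finite~\cite{ABLMM}, and Moran and Yan~\cite{MY} recently gave a learner whose sample size is nearly linear in this dimension; see~\cite{ST} for lower bounds. For partial classes~\cite{AHHM}, which model promises on the data such as a margin, finite Littlestone dimension does not suffice~\cite{Sep}. All these results concern classical hypotheses.

Differential privacy for quantum algorithms was studied in~\cite{ZY,AR}. Arunachalam, Grilo, and Yuen~\cite{AGY} considered private learners whose {\em examples} are quantum, and related their sample complexity to the same parameter $\RepDim$. Arunachalam, Quek, and Smolin~\cite{AQS} considered privately learning classical descriptions of quantum states. Mechanisms with a classical input and a quantum output, like ours, were compared with classical ones in the local model by Yoshida and Hayashi~\cite{YH,Yoshida}. We know of no earlier exponential saving in the size of a classical database that comes from a quantum output. In private prediction~\cite{DF} one also avoids publishing a classical hypothesis, but there a trusted party keeps the data and answers each query.

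Our main example is based on the vector-in-subspace problem of Kremer and Raz~\cite{Kremer,Raz}, which has a short quantum one-way protocol and no short classical one. This fact alone gives neither side of our separation. A short quantum message provides no list from which to select, and a communication lower bound does not rule out approximately private learning.

\subsection{Our Results}

\myparagraph{An exponential separation.} In the partial class $\sub_N$, a concept is a unit vector in $\R^N$, an example is a subspace of dimension $N/2$, and the label tells whether the vector lies in the subspace or is orthogonal to it. Our main result, Theorem~\ref{thm:main}, is that $\sub_N$ is learnable with {\em pure} privacy from $O(\log N)$ examples using a hypothesis of $\log_2N$ qubits, while a classical hypothesis requires $m=N^{\Omega(1)}$ examples even with {\em approximate} privacy and $\delta=1/(20m)$. Up to the constant in the exponent, no class has a larger gap (Proposition~\ref{prop:max}).

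For the upper bound we extend the exponential mechanism to losses that are matrices and need not commute (Theorem~\ref{thm:mech}). The usual mechanism multiplies one weight function per example. We replace the product by the geometric mean of positive definite matrices. The monotonicity of this mean gives privacy, and the equation defining it gives utility.

The lower bound is best explained on a database of nested subspaces $V_1\subset\dots\subset V_m$. Our mechanism would give weight proportional to $e^{-\epsilon k/2}$ to every direction in $V_k\cap V_{k-1}^\perp$. Moving $V_k$ between $V_{k-1}$ and $V_{k+1}$ barely changes this state, as it is almost maximally mixed on the affected directions. A classical hypothesis has to commit to particular directions. We show that privacy forces some hypothesis to remain good, with probability $e^{-{\rm poly}(m)}$, throughout ${\rm poly}(m)$ random moves of this kind. We then show that these moves scramble all directions at once, except with far smaller probability.

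\myparagraph{A characterization for total classes.} We define the quantum representation dimension $\QRepDim$, and show that for every total class the sample complexity of pure private learning with quantum hypotheses lies between $\Omega(\QRepDim)$ and $O(\Ldim\cdot\QRepDim)\le O(\QRepDim^2)$ (Theorem~\ref{thm:char}). With a recent communication separation of Anselm et al.~\cite{AKLN}, this gives total classes over $\{0,1\}^d$ that have $\RepDim=d^{\Omega(1)}$ and are learnable from $O(\log^2d)$ examples. Thus the bound of~\cite{BNS} can be beaten exponentially in its original setting. The characterization also shows that an exponential gain over approximate privacy is impossible for total classes, so the promise in $\sub_N$ is necessary.

Measuring a state may damage it. To support $T$ predictions, the learner for $\sub_N$ pays a factor $O(T)$ in sample size, and the learner for total classes pays only a factor $O(\log T)$ (Section~\ref{sec:reuse}). As in~\cite{BNS}, we do not consider running time.

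\myparagraph{Open Problem.} We do not know whether $O(\QRepDim(\CCC))$ examples suffice for every total class. Nor do we know the right exponent for classical learners of $\sub_N$; ours is $1/61$ and has not been optimized.

\section{Preliminaries}

\myparagraph{Notation.} Logarithms are natural unless a base is shown. For Hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|f\|_p$ for the $L^p$ norm of a function on a probability space. A {\em state} is a positive semidefinite matrix of trace one. A two-outcome {\em measurement} is a matrix $0\preceq E\preceq I$; on a state $\rho$ it returns $1$ with probability $\Tr(\rho E)$.

\subsection{Preliminaries from Privacy}

Two databases of $m$ entries are {\em neighbors} when they agree on all entries but one. A randomized algorithm $A$ is {\em $(\epsilon,\delta)$-private} if $\Pr[A(S)\in\HHH]\le e^\epsilon\Pr[A(S')\in\HHH]+\delta$ for all neighbors $S,S'$ and all sets $\HHH$. Privacy is {\em pure} if $\delta=0$ and {\em approximate} otherwise. Throughout, $0<\epsilon\le1$.

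\begin{definition}[cf.~\cite{ZY,YH}]
A map $S\mapsto\rho_S$ from databases to states is {\em $\epsilon$-private} if $\rho_S\preceq e^\epsilon\rho_{S'}$ for all neighbors $S,S'$.
\end{definition}

Equivalently, every measurement of the one published copy of $\rho_S$ is an $(\epsilon,0)$-private algorithm.

\subsection{Preliminaries from Learning Theory}

All domains $X$ are finite. A {\em partial concept} is a function $c:X\to\{0,1,*\}$, where $*$ means undefined. It is {\em total} if it is defined everywhere. A distribution $\DDD$ on $X$ is {\em legal} for $c$ if $c$ is defined on its support.

Fix a measurement $E_x$ for each $x\in X$. A state $\rho$ then serves as a hypothesis, whose prediction at $x$ is the outcome of $E_x$. With $Q_{x,0}=E_x$ and $Q_{x,1}=I-E_x$, its error is
$$\error_\DDD(c,\rho)=\E_{x\sim\DDD}\Tr(\rho\, Q_{x,c(x)}).$$

\begin{definition}
A {\em learner with quantum hypotheses} consists of measurements $(E_x)_{x\in X}$, independent of the data, and a map $S\mapsto\rho_S$ defined on all of $(X\times\{0,1\})^m$. It learns $\CCC$ with {\em error $\alpha$} if $\E_S[\error_\DDD(c,\rho_S)]\le\alpha$ for all $c\in\CCC$ and all legal $\DDD$, where $S$ consists of $m$ independent points from $\DDD$ labeled by $c$.
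\end{definition}

A {\em classical learner} outputs a random function $h:X\to\{0,1\}$, and has error $\alpha$ if the expectation of $\error_\DDD(c,h)=\Pr_\DDD[h(x)\ne c(x)]$ is always at most $\alpha$. This is the case of diagonal matrices. We use expected error because a state already includes the coins of the learner. An $(\alpha,\beta)$-PAC learner, whose hypothesis has error above $\alpha$ with probability at most $\beta$, has expected error at most $\alpha+\beta$.

For a total class, $\Ldim(\CCC)$ is the largest depth of a complete binary tree, with internal nodes labeled by points and the two edges leaving each node labeled $0$ and $1$, in which every root-to-leaf path is consistent with a concept. It equals the optimal mistake bound in online learning, and is at least the VC dimension.

\begin{theorem}[{Moran and Yan~\cite[Theorem 1 and Section 3.3]{MY}}]\label{thm:MY}
A total class with $\Ldim(\CCC)=L\ge1$ has a classical $(\epsilon,\delta)$-private $(\alpha,\beta)$-PAC learner with sample size $O\big(\frac1{\alpha\epsilon}(L\log\frac{L}{\alpha\epsilon\delta}+\log\frac1\beta)\big)$. On any $L+1$ points, its output agrees with some concept in $\CCC$.
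\end{theorem}

\subsection{Matrix Means and Trace Inequalities}

The {\em geometric} (or Karcher) {\em mean} $\Lambda(A_1,\dots,A_m)$ of positive definite matrices is the unique positive definite solution $W$ of
\begin{equation}\label{eq:karcher}
\sum_{i=1}^m\log\big(W^{1/2}A_i^{-1}W^{1/2}\big)=0;
\end{equation}
see~\cite{Moakher,LL}. By uniqueness, $\Lambda(A,\dots,A)=A$, and multiplying one argument by a scalar $w>0$ multiplies the mean by $w^{1/m}$. We use three known facts.
\begin{description}
\item[(M1)] (Lawson and Lim~\cite{LL}) If $A_i\preceq B_i$ for all $i$, then $\Lambda(A_1,\dots,A_m)\preceq\Lambda(B_1,\dots,B_m)$.
\item[(M2)] (Hiai and Petz~\cite{HP}) $\Tr W(\log W-\log A)\le\Tr W\log(W^{1/2}A^{-1}W^{1/2})$ for positive definite $W,A$.
\item[(M3)] (Lieb; see~\cite[Corollary 3.3]{Tropp}) $\E\Tr\exp(B+Y)\le\Tr\exp(B+\log\E e^Y)$ for a fixed Hermitian $B$ and a random Hermitian $Y$.
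\end{description}

\subsection{Hypercontractivity and Concentration Bounds}

\begin{description}
\item[(C1)] (Beckner~\cite{Beckner}) A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_q\le(q-1)^{j/2}\|Y\|_2$ for $q\ge2$.
\item[(C2)] (Nelson~\cite{Nelson}) If $G,G'$ are standard Gaussian vectors that are jointly Gaussian, and their cross-covariance has norm at most $1/2$, then $\E[f(G)f(G')]\le\|f\|_{3/2}^2$ for all $f\ge0$.
\item[(C3)] (\cite[Theorem 5.17]{Meckes}) Let $F$ be a function of independent uniform rotations $O_i\in SO(n_i)$, with all $n_i\ge n$. If $F$ is $\ell$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics, then $\Pr[F\ge\E F+u]\le\exp(-(n-2)u^2/(24\ell^2))$ for $u>0$.
\end{description}

\section{A Noncommutative Exponential Mechanism}

Suppose that every possible database entry $z$ comes with an $N\times N$ loss matrix $0\preceq Q_z\preceq I$. We want a private state with small average loss.

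\begin{center}\fbox{\parbox{0.88\textwidth}{
Inputs: a database $S=(z_1,\dots,z_m)$ and a parameter $\theta>0$.
\begin{enumerate}
\item Let $A_i=\exp(-\theta Q_{z_i})$ for $i=1,\dots,m$, and let $W_S=\Lambda(A_1,\dots,A_m)$.
\item Publish one copy of the state $\rho_S=W_S/\Tr W_S$.
\end{enumerate}}}\end{center}

For diagonal losses $W_S=\exp(-\frac\theta m\sum_iQ_{z_i})$, and this is the mechanism of McSherry and Talwar~\cite{MT}.

\begin{theorem}\label{thm:mech}
The above mechanism is $(2\theta/m)$-private. For every database $S$ and every state $\sigma$,
$$\frac1m\sum_{i=1}^m\Tr(\rho_SQ_{z_i})\le\frac1\theta\Big(\log N+\frac1m\sum_{i=1}^m\log\Tr\big(\sigma e^{\theta Q_{z_i}}\big)\Big).$$
\end{theorem}

\begin{proof}
Let $S,S'$ differ in entry $i$. Then $A_i\preceq I\preceq e^\theta A_i'$, so (M1) gives $W_S\preceq e^{\theta/m}W_{S'}$. The same holds with $S,S'$ exchanged, so $\Tr W_S\ge e^{-\theta/m}\Tr W_{S'}$. Hence $\rho_S\preceq e^{2\theta/m}\rho_{S'}$.

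For utility, write $W=W_S$ and $\rho=\rho_S$. Multiply~\eqref{eq:karcher} by $W$, take the trace, and apply (M2) to each term. This gives $\Tr(W\log W)+\frac\theta m\sum_i\Tr(WQ_{z_i})\le0$. After dividing by $\Tr W$,
\begin{equation}\label{eq:util}
\frac\theta m\sum_i\Tr(\rho Q_{z_i})\le-\Tr(\rho\log\rho)-\log\Tr W\le\log N-\log\Tr W.
\end{equation}
By continuity we may assume that $\sigma$ is positive definite. Let $w_i=\Tr(\sigma A_i^{-1})$. The positive matrix $A_i^{-1/2}\sigma A_i^{-1/2}$ has trace $w_i$, so its norm is at most $w_i$, and $A_i\succeq\sigma/w_i$. By (M1), $W\succeq\sigma\prod_iw_i^{-1/m}$. Thus $-\log\Tr W\le\frac1m\sum_i\log w_i$, and~\eqref{eq:util} completes the proof.
\end{proof}

The mechanism yields a learner whenever the concepts can be evaluated from states with very small error.

\begin{lemma}\label{lem:learner}
Let $\CCC$ be a partial class. Suppose there are measurements $E_x$ and states $\sigma_c$ of dimension $N$ such that $\Tr(\sigma_cQ_{x,c(x)})\le(2N)^{-4/\alpha}$ whenever $c(x)$ is defined. Then $\CCC$ has an $\epsilon$-private learner with quantum hypotheses of dimension $N$, error $\alpha$, and sample size $m=\lceil8\log(2N)/(\alpha\epsilon)\rceil$.
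\end{lemma}

\begin{proof}
Run the mechanism with the losses $Q_{x,y}$ and $\theta=4\log(2N)/\alpha$. It is $\epsilon$-private since $2\theta/m\le\epsilon$. Fix $c$ and a legal $\DDD$. Each example $z$ satisfies $\Tr(\sigma_ce^{\theta Q_z})\le1+e^\theta\Tr(\sigma_cQ_z)\le2$. By Theorem~\ref{thm:mech}, the average loss of $\rho_S$ on $S$ is at most $\log(2N)/\theta=\alpha/4$.

It remains to pass from $S$ to $\DDD$. Let $\bar Q=\E_zQ_z$. As $e^{-Q_z}\preceq I-Q_z/2$ and the logarithm is operator monotone, $\log\E e^{-Q_z}\preceq-\bar Q/2$. Applying (M3) once for each example gives
$$\E_S\Tr\exp\Big(\frac m2\bar Q-\sum_iQ_{z_i}\Big)\le N.$$
By Jensen's inequality, the largest eigenvalue of $\frac m2\bar Q-\sum_iQ_{z_i}$ has expectation at most $\log N$. Therefore $\E_S\Tr(\rho_S\bar Q)\le2\cdot\frac\alpha4+\frac{2\log N}m\le\alpha$.
\end{proof}

\begin{example}[$\sub_N$]\label{exm:sub}
Let $N$ be a power of two. Let $X_N$ be a $2^{-N}$-net, in operator norm, of the orthogonal projections of rank $N/2$ on $\R^N$. We may take $|X_N|\le2^{O(N^3)}$. For a unit vector $\psi\in\R^N$ and $P\in X_N$, let
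$$c_\psi(P)=\begin{cases}1&\text{if }\|(I-P)\psi\|\le2^{-N},\\0&\text{if }\|P\psi\|\le2^{-N},\\ *&\text{otherwise.}\end{cases}$$
The class $\sub_N$ consists of all the $c_\psi$. With $E_P=P$ and $\sigma_{c_\psi}=\psi\psi^{\mathsf T}$, the error at each defined point is at most $4^{-N}$. So Lemma~\ref{lem:learner} applies for all $\alpha\ge4\log(2N)/N$.
\end{example}

For a subspace $H$ of dimension $N/2$, let $[H]$ be the point of $X_N$ nearest to the projection on $H$, with ties broken in a fixed order. If $\psi\in H$, then $c_\psi([H])=1$ and $c_\psi([H^\perp])=0$.

\begin{remark}
Index the standard basis by strings of $\log_2N$ bits, and let $H_i$ be spanned by the basis vectors whose $i$th bit is $1$. The points $[H_i]$ are shattered. Hence $\Omega(\log N)$ examples are needed for $\sub_N$ even without privacy.
\end{remark}

\section{A Lower Bound for Classical Hypotheses}

In this section $N$ is sufficiently large. We assume, towards a contradiction, that $A$ is a classical $(1,\delta)$-private learner for $\sub_N$ with error $1/4$, sample size $m\le N^{1/61}$, and $\delta\le1/(20m)$. Set
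$$r=6m^2,\qquad b=\lfloor N^{1/6}/r\rfloor,\qquad M=rb,$$
so that $b\ge2$ and $N^{1/6}/2\le M\le N^{1/6}$.

Let $\gamma$ be the distribution of an $N\times M$ matrix $G$ with independent standard Gaussian entries. We discard the null set of matrices of rank below $M$. Write $V_t(G)$ for the span of the first $t$ columns. Each $G$ defines a distribution $\DDD_G$ on labeled examples:

\begin{center}\fbox{\parbox{0.88\textwidth}{
\begin{enumerate}
\item Choose a {\em level} $t$ uniformly from $\{b,2b,\dots,rb\}$.
\item Choose $H$ uniformly among the subspaces of dimension $N/2$ containing $V_t(G)$.
\item Return $([H],1)$ or $([H^\perp],0)$, each with probability $1/2$.
\end{enumerate}}}\end{center}

All these examples are labeled by $c_\psi$, where $\psi$ is the normalized first column of $G$. For $h:X_N\to\{0,1\}$, let $\GGG_h$ be the set of matrices $G$ for which $h$ has error at most $3/8$ on $\DDD_G$.

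The proof has three parts. Lemma~\ref{lem:rare} shows that every $\GGG_h$ has tiny measure. Lemma~\ref{lem:core} uses privacy to show that a certain random walk cannot leave some $\GGG_h$ too quickly. Lemma~\ref{lem:mix} shows that this walk quickly leaves every set of tiny measure.

\subsection{A Fixed Hypothesis is Rarely Good}

We begin with a single vector. The argument follows the spherical harmonics approach of Klartag and Regev~\cite{KR}.

\begin{claim}\label{claim:sphere}
Let $R\ge2$ be an integer and let $4R^3\le k<n$. Draw $u$ from the unit sphere of $\R^n$ according to a density $f\le e^R$ (relative to the uniform distribution), and draw a uniform $k$-dimensional subspace $H$ containing $u$. Then the total variation distance of $H$ from a uniform $k$-dimensional subspace is at most $3\sqrt{R^3/k}$.
\end{claim}

\begin{proof}
The density of $H$ is the average of $f$ over the unit sphere of $H$. So its $\chi^2$-divergence from uniform is $\E[f(v)f(v')]-1$, where $v,v'$ are independent uniform unit vectors in a uniform $k$-dimensional subspace. This pair is rotation invariant, and $\xi=\langle v,v'\rangle$ is distributed as a coordinate of a uniform unit vector in $\R^k$.

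Expand $f=\sum_jf_j$ in spherical harmonics. By the Funk--Hecke formula and Laplace's integral for the Gegenbauer polynomials,
$$\chi^2=\sum_{j\ge1}\lambda_j\|f_j\|_2^2,\qquad\lambda_j=\E\big(\xi+\mathrm i\,\zeta\sqrt{1-\xi^2}\big)^j,$$
where $\zeta$ is a coordinate of an independent uniform unit vector in $\R^{n-1}$. By symmetry $\lambda_j=0$ for odd $j$. Let $Z=\xi^2+\zeta^2(1-\xi^2)\in[0,1]$. Both $\E\xi^{2a}$ and $\E\zeta^{2a}$ are at most $(2a-1)!!/k^a\le(a/k)^a$. Hence $|\lambda_{2a}|\le\E Z^a\le(2a/k)^a$, and for $a>R$ also $|\lambda_{2a}|\le\E Z^R\le(2R/k)^R$.

As $\E f=1$ and $f\le e^R$, we have $\|f\|_{R/(R-1)}\le e$ and $\|f\|_2^2\le e^R$. H\"older's inequality and (C1) give $\|f_j\|_2^2=\E[ff_j]\le eR^{j/2}\|f_j\|_2$, that is, $\|f_j\|_2^2\le e^2R^j$. Thus
$$\chi^2\le e^2\sum_{a=1}^R\Big(\frac{2R^3}k\Big)^a+\Big(\frac{2eR}k\Big)^R\le\frac{32R^3}k.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}$.
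\end{proof}

\begin{lemma}\label{lem:rare}
Every $h$ satisfies $\gamma(\GGG_h)\le e^{-M}$.
\end{lemma}

\begin{proof}
Suppose not, and draw $G$ from $\gamma$ conditioned on $\GGG_h$. Let $u_1,\dots,u_M$ be the Gram--Schmidt orthonormalization of its columns. The density $F_j$ of $(u_1,\dots,u_j)$, relative to a uniform orthonormal $j$-tuple, is at most $e^M$. Let $\nu_j$ be the distribution of a uniform subspace of dimension $N/2$ containing $u_1,\dots,u_j$. In particular, $\nu_0$ is uniform.

We compare $\nu_j$ with $\nu_{j-1}$. Except with probability $e^{-M}$, we have $F_{j-1}(u_1,\dots,u_{j-1})\ge e^{-M}$. Fix such vectors, and pass to their orthogonal complement, of dimension $n=N-j+1$. There $u_j$ has conditional density $F_j/F_{j-1}\le e^{2M}$. The rest of the subspace has dimension $k=N/2-j+1\ge N/4$. It is uniform in the experiment defining $\nu_{j-1}$, and uniform subject to containing $u_j$ in the one defining $\nu_j$. Apply Claim~\ref{claim:sphere} with $R=2M$ and sum over $j$. For every $t\le M$, the distance between $\nu_t$ and $\nu_0$ is at most
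$$M\Big(e^{-M}+3\sqrt{32M^3/N}\Big)<\frac18,$$
since $N\ge M^6$ and $M$ is large.

Let $\phi(H)=h([H])-h([H^\perp])\in[-1,1]$. It has mean zero under $\nu_0$, and therefore mean less than $1/4$ under every $\nu_t$. On the other hand, the error of $h$ on $\DDD_G$ is $\frac12(1-\E_{t,H}\phi(H))$, so $\E_{t,H}\phi(H)\ge1/4$ for every $G\in\GGG_h$. This is a contradiction.
\end{proof}

\subsection{From Privacy to a Random Walk}

Draw $G\sim\gamma$ and run $A$ on $m$ examples from $\DDD_G$. By Markov's inequality, the output $h$ satisfies $G\in\GGG_h$ with probability at least $1/3$. The levels of the examples are independent of $G$, and two of them coincide with probability at most $m^2/(2r)=1/12$. We can therefore fix a sequence of distinct levels for which the success probability is at least $1/4$. Let $p_h(G)$ be the probability that $A$ outputs $h$, given $G$ and these levels. Then
\begin{equation}\label{eq:success}
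\sum_hp_h(G)=1\qquad\text{and}\qquad\sum_h\E_\gamma[p_h\one_{\GGG_h}]\ge\frac14.
\end{equation}

Let $t_1<\dots<t_m$ be the fixed levels in increasing order, and let $t_0=0$.

\begin{definition}
For $1\le k<m$, a {\em $k$-move} multiplies $G$ on the right by a uniform rotation of the coordinates $t_{k-1}+1,\dots,t_{k+1}$. An {\em $m$-move} replaces the columns $t_{m-1}+1,\dots,M$ by fresh Gaussian columns. We write $T_kf(G)$ for the expectation of $f$ after a $k$-move from $G$.
\end{definition}

A $k$-move preserves $\gamma$, and it leaves $V_{t_j}(G)$ unchanged for all $j\ne k$. Call a function {\em $k$-invariant} if $k$-moves do not change it. For bounded $f$, the function $T_kf$ is $k$-invariant, and $\E_\gamma[g\,T_kf]=\E_\gamma[gf]$ for every bounded $k$-invariant $g$.

Group privacy would multiply $\delta$ by a factor exponential in the number of moves. We avoid this by pruning, in the way one extracts a subgraph of large minimum degree from a graph of large average degree (compare the thickness lemma of~\cite{RM}).

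\begin{lemma}\label{lem:core}
There are a hypothesis $h$ and a measurable function $0\le f\le1$ that vanishes outside $\GGG_h$, such that $\E_\gamma f>0$ and $T_kf\ge f/(60m)$ pointwise for every $k$.
\end{lemma}

\begin{proof}
A $k$-move affects the distribution of only one example. So the samples before and after the move can be coupled to be neighbors or equal. By privacy, for every $G$ and every set $\HHH$ of hypotheses,
$$\sum_{h\in\HHH}p_h(G)\le e\sum_{h\in\HHH}T_kp_h(G)+\delta.$$
For $\HHH=\{h:p_h(G)>6T_kp_h(G)\}$ this gives $\sum_{h\in\HHH}p_h(G)\le2\delta$. Define $f_h(G)=p_h(G)$ if $G\in\GGG_h$ and $p_h(G)\le6T_kp_h(G)$ for all $k$, and $f_h(G)=0$ otherwise. By~\eqref{eq:success},
$$\sum_h\E_\gamma f_h\ge\frac14-2m\delta\ge\frac3{20}.$$

Now fix $h$, start from $f=f_h$, and cycle forever through $k=1,\dots,m$. At each step, set $f$ to zero on
$$Z=\Big\{G:\ T_kf(G)<\frac{T_kp_h(G)}{10m}\Big\}.$$
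Let $Z'$ be the set used at the previous visit to the same $k$ (empty at the first visit). Both sets are $k$-invariant. As $f$ only decreases, $Z'\subseteq Z$, and $f$ already vanishes on $Z'$. So the step reduces $\E_\gamma f$ by
$$\E_\gamma[\one_{Z\setminus Z'}f]=\E_\gamma[\one_{Z\setminus Z'}T_kf]\le\frac{\E_\gamma[\one_{Z\setminus Z'}T_kp_h]}{10m}=\frac{\E_\gamma[\one_{Z\setminus Z'}p_h]}{10m}.$$
For each $k$ the sets $Z\setminus Z'$ are disjoint. Hence the total reduction for $h$ is at most $\E_\gamma p_h/10$, and the total over all $h$ is at most $1/10<3/20$. Thus for some $h$ the pointwise limit $f$ has positive mean.

If $f(G)>0$, then $G$ belongs to none of the sets $Z$, and $f(G)=p_h(G)\le6T_kp_h(G)$. By bounded convergence, $T_kf(G)\ge T_kp_h(G)/(10m)\ge f(G)/(60m)$. If $f(G)=0$ there is nothing to prove.
\end{proof}

\subsection{The Walk Forgets Every Direction}

A {\em sweep} is a $1$-move, then a $2$-move, and so on up to an $m$-move. Associate an $M\times M$ matrix with each move: its rotation if $k<m$, and the projection on the first $t_{m-1}$ coordinates if $k=m$. A sequence of moves takes $G$ to $GK+\Gamma$, where $K$ is the product of these matrices and $\Gamma$ depends only on the rotations and the fresh columns.

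\begin{lemma}\label{lem:mix}
There is a number of sweeps, containing $\tau=O(m^{10}\log^2(2m))$ moves in total, after which $\Pr[\|K\|>1/2]\le e^{-M}$.
\end{lemma}

\begin{proof}
Fix a unit row vector $a\in\R^M$ and multiply it by the matrices one at a time. Split the coordinates into $r$ consecutive {\em cells} of size $b$, and let $v\in\R^r$ record the expected squared norm in each cell. Let $B_k$ be the set of cells covering $t_{k-1}+1,\dots,t_k$. For $k<m$, a $k$-move averages $v$ over $B_k\cup B_{k+1}$. An $m$-move sets $v$ to zero on $B_m$ and on all later cells. Each of these maps is an orthogonal projection on $\R^r$.

Let $v_0,v_1,\dots,v_m$ be the vectors during one sweep, and let $d_k=\|v_k-v_{k-1}\|$. Then $\|v_0\|^2-\|v_m\|^2=\sum_kd_k^2$. We claim that every entry of $v_0$ is at most $\sum_kd_k$. An entry in $B_m$ or later ends at zero, so the claim holds for it. An entry in $B_k$ with $k<m$ changes by at most $d_1+\dots+d_k$ in the first $k$ moves, and then equals an entry in $B_{k+1}$. That entry changes by at most $d_{k+1}$ in the next move. Continuing in this way we reach an entry in $B_m$, which ends at zero. This proves the claim. By Cauchy--Schwarz, $\|v_0\|^2\le rm\sum_kd_k^2$, so
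$$\|v_m\|^2\le\Big(1-\frac1{rm}\Big)\|v_0\|^2.$$

Let an {\em epoch} consist of $\lceil2rm\log(100\sqrt r)\rceil$ sweeps, that is, of $\tau_0=O(m^4\log(2m))$ moves, and let $K_0$ be its matrix. Initially $\|v\|\le1$, so at the end of an epoch $\E\|aK_0\|^2\le\sqrt r\,\|v\|\le1/100$. As all factors have norm at most one, $\|aK_0\|$ is a $\sqrt{\tau_0}$-Lipschitz function of the rotations. Each rotation acts on at least $2b$ coordinates, so (C3) gives
$$\Pr\big[\|aK_0\|>1/5\big]\le\exp\Big(-\frac b{2400\,\tau_0}\Big).$$

Now run $7200\,r\tau_0$ epochs, so that $\tau=7200\,r\tau_0^2$. The norm of the vector never increases. If $\|aK\|>1/5$, then every epoch failed to shrink its input by a factor of five. The epochs are independent and the last bound holds for every unit vector, so this has probability at most $e^{-3rb}=e^{-3M}$. Finally, take a union bound over a $\frac12$-net of the unit sphere of size at most $5^M$. Except with probability $5^Me^{-3M}\le e^{-M}$, all points of the net satisfy $\|aK\|\le1/5$, and then $\|K\|\le2/5$.
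\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $N$ be a sufficiently large power of two.
\begin{enumerate}
\item $\sub_N$ has an $\epsilon$-private learner with error $1/4$ that uses $O(\log N/\epsilon)$ examples and publishes a state of $\log_2N$ qubits.
\item Every classical $(1,\frac1{20m})$-private learner for $\sub_N$ with error $1/4$ and sample size $m$ has $m>N^{1/61}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item is Lemma~\ref{lem:learner} applied to Example~\ref{exm:sub}. For the second, let $f$ be given by Lemma~\ref{lem:core}. Draw $G\sim\gamma$, and let $G'$ be the result of the $\tau$ moves of Lemma~\ref{lem:mix}. The operators $T_k$ preserve pointwise inequalities, so
$$\E[f(G)f(G')]\ge(60m)^{-\tau}\|f\|_2^2.$$
Given the rotations, $G$ and $G'$ are standard and jointly Gaussian, with cross-covariance $I_N\otimes K$. If $\|K\|\le1/2$, then by (C2), H\"older's inequality, and Lemma~\ref{lem:rare}, the conditional expectation of $f(G)f(G')$ is at most
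$$\|f\|_{3/2}^2\le\gamma(\GGG_h)^{1/3}\|f\|_2^2\le e^{-M/3}\|f\|_2^2.$$
For any other $K$ it is at most $\|f\|_2^2$. Since $\|f\|_2>0$, we get $(60m)^{-\tau}\le e^{-M/3}+e^{-M}$. Therefore
$$\tfrac12N^{1/6}\le M=O\big(m^{10}\log^3(2m)\big)=O\big(N^{10/61}\log^3N\big),$$
which is false for large $N$.
\end{proof}

\begin{remark}
The first item cannot be obtained by running a classical private algorithm, even an approximately private one as in the second item, and preparing a state from its output. A description of that state would let us sample a prediction for every point, giving a classical hypothesis with the same expected error.
\end{remark}

\section{The Sample Complexity for Total Classes}

We next look for the quantity that replaces $\RepDim$. A probabilistic representation of size $q$ yields a fixed distribution that puts weight about $e^{-q}$ on the good hypotheses, whatever the target. Its quantum counterpart is a fixed state that contains a good state with weight $e^{-q}$.

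\begin{definition}
A {\em quantum representation} of $\CCC$ of {\em size} $q$ consists of measurements $(E_x)_{x\in X}$, a state $\sigma$, and states $(\sigma_c)_{c\in\CCC}$, all of the same finite dimension, such that $\sigma_c\preceq e^q\sigma$ and $\Tr(\sigma_cQ_{x,c(x)})\le1/4$ whenever $c(x)$ is defined. The {\em quantum representation dimension} $\QRepDim(\CCC)$ is the infimum of the possible sizes.
\end{definition}

\begin{example}[One-way protocols]\label{exm:protocol}
Suppose that a sender holding $c$ and a receiver holding $x$ share an entangled state, and that one message of $k$ classical bits lets the receiver compute $c(x)$ with error $1/4$. Let $\omega$ be the receiver's part of the shared state. After the message, the receiver holds a block diagonal state $\sigma_c$, with one block for each message, and the blocks sum to $\omega$. So $\sigma_c\preceq I\otimes\omega$, which has trace $2^k$. Hence $\QRepDim(\CCC)\le k\log2$.
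\end{example}

\subsection{From Private Learning to Quantum Representation}

This direction adapts the argument of~\cite{BNS}, with the minimax theorem used as in~\cite{FX}.

\begin{lemma}\label{lem:lower}
Let $\alpha\le1/4$. If $\CCC$ has an $\epsilon$-private learner with quantum hypotheses, error $\alpha$, and sample size $m$, then $\QRepDim(\CCC)\le\epsilon m$. If $\CCC$ is total, then also $\QRepDim(\CCC)\le\log2+20\alpha\epsilon m$.
\end{lemma}

\begin{proof}
For given $q$ and $\sigma$, the states $\rho\preceq e^q\sigma$ form a compact convex set. Suppose that for every $c$ and every legal $\DDD$ this set contains a state of error at most $1/4$. By the minimax theorem, for each $c$ it then contains a single state that works for all legal $\DDD$, and $\QRepDim(\CCC)\le q$.

For the first bound, let $\sigma$ be the output on any fixed database. By privacy $\rho_S\preceq e^{\epsilon m}\sigma$ for every $S$, so the state $\E_S\rho_S$ has the required properties.

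The second bound follows from the first unless $\alpha<1/20$. In that case fix $x_0\in X$, let $S_y$ consist of $m$ copies of $(x_0,y)$, and let $\sigma=\frac12(\rho_{S_0}+\rho_{S_1})$. Given $c$ and $\DDD$, draw $S$ from the distribution that samples from $\DDD$ with probability $10\alpha$ and otherwise returns $x_0$. Then $\E_S\error_\DDD(c,\rho_S)\le1/10$. With probability at least $1/2$, the database $S$ differs from $S_{c(x_0)}$ in at most $20\alpha m$ entries. The expectation $\rho$ of $\rho_S$ conditioned on this event has error at most $1/5$ on $\DDD$, and $\rho\preceq2e^{20\alpha\epsilon m}\sigma$.
\end{proof}

We also need the following version of the random access code bound~\cite{Nayak}; compare~\cite{FX}.

\begin{claim}\label{claim:ldim}
Every total class satisfies $\Ldim(\CCC)\le8\QRepDim(\CCC)$.
\end{claim}

\begin{proof}
Take a representation of size $q$ and a tree of depth $L=\Ldim(\CCC)$ as in the definition of $\Ldim$. Choose a uniform path $Y\in\{0,1\}^L$, and let a register $J$ hold $\sigma_c$ for a concept $c$ consistent with it. The mutual information $I(Y;J)$ is at most the average relative entropy of $\sigma_c$ with respect to $\sigma$, which is at most $q$. Given $Y_{<i}$, measuring $J$ at the current node of the tree returns $Y_i$ with probability at least $3/4$. By data processing and Fano's inequality, $I(Y_i;J\mid Y_{<i})\ge\log2-\frac14\log4-\frac34\log\frac43>\frac18$. The chain rule gives $q\ge L/8$.
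\end{proof}

\subsection{From Quantum Representation to Private Learning}

A representation has constant error, so Lemma~\ref{lem:learner} does not apply to it. For total classes we can instead learn a classical hypothesis with approximate privacy, keep it secret, and publish an encoding of it. The term $\delta$ is then removed by mixing with a fixed state, as is done classically by mixing with the uniform distribution on a small output space (see, e.g.,~\cite{LWMW}).

\begin{lemma}\label{lem:upper}
Let $\CCC$ be a total class with $\Ldim(\CCC)=L\ge1$ and a quantum representation of size $q$. For every $\alpha\le1/4$, it has an $\epsilon$-private learner with quantum hypotheses, error $\alpha$, and sample size $O\big(\frac{Lq}{\alpha\epsilon}\log\frac1{\alpha\epsilon}\big)$.
\end{lemma}

\begin{proof}
We first extend the representation to the hypotheses that we will use. For any $h:X\to\{0,1\}$, the sets $\{x:c(x)\ne h(x)\}$, $c\in\CCC$, have VC dimension at most $L$. By the $\varepsilon$-net theorem~\cite{HW}, there is $\ell=O(L)$ such that, for every $h$ and every distribution, some $\ell$ points hit all of these sets that have measure above $1/20$. Call $h$ {\em admissible} if on any $\ell$ points it agrees with some concept. An admissible $h$ is thus within $1/20$ of some concept under every distribution. By the minimax theorem, there is a distribution on $\CCC$ that disagrees with $h$ at each point with probability at most $1/20$. Let $\sigma_h$ be the corresponding mixture of the states $\sigma_c$. Then $\sigma_h\preceq e^q\sigma$, and measuring $E_x$ on $\sigma_h$ returns $h(x)$ with probability at least $0.7$, for every $x$.

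Choose an odd $t=O(\log(1/\alpha))$ such that the majority of $t$ independent such measurements errs with probability at most $\alpha/4$, and set $\delta=\frac{\alpha\epsilon}4e^{-tq}$.

Add $\ell$ new points to the domain and extend the concepts to them in all possible ways. The new class has Littlestone dimension between $\ell$ and $L+\ell$. Apply Theorem~\ref{thm:MY} to it and restrict the output to $X$. This gives a classical $(\epsilon,\delta)$-private $(\frac\alpha4,\frac\alpha4)$-PAC learner $B$ for $\CCC$ whose outputs are admissible. As $L\le8q$ by Claim~\ref{claim:ldim}, its sample size is within the stated bound. Our learner is the following.

\begin{center}\fbox{\parbox{0.88\textwidth}{
Input: a database $S$.
\begin{enumerate}
\item Compute $h=B(S)$ and keep it secret.
\item With probability $1-\alpha/4$ publish $\sigma_h^{\otimes t}$. Otherwise publish $\sigma^{\otimes t}$.
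\end{enumerate}
To predict at $x$, measure $E_x$ on each of the $t$ registers and take the majority.}}\end{center}

Its error is at most $\alpha/2$ from $B$, plus $\alpha/4$ from the mixing, plus $\alpha/4$ from the measurement. For privacy, let $p_S(h)=\Pr[B(S)=h]$. Neighbors $S,S'$ satisfy $\sum_h\max\{p_S(h)-e^\epsilon p_{S'}(h),0\}\le\delta$. Since $\sigma_h^{\otimes t}\preceq e^{tq}\sigma^{\otimes t}$, the published states satisfy
$$\rho_S-e^\epsilon\rho_{S'}\preceq\Big(\delta e^{tq}-(e^\epsilon-1)\frac\alpha4\Big)\sigma^{\otimes t}\preceq0,$$
as required.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} and Claim~\ref{claim:ldim} together give the characterization.

\begin{theorem}\label{thm:char}
Let $\CCC$ be a total class with at least two concepts, let $q=\QRepDim(\CCC)$, and let $\alpha\le1/4$. The least sample size $m$ of an $\epsilon$-private learner for $\CCC$ with quantum hypotheses and error $\alpha$ satisfies
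$$\frac{q-\log2}{20\alpha\epsilon}\le m\le O\Big(\frac{\Ldim(\CCC)\cdot q}{\alpha\epsilon}\log\frac1{\alpha\epsilon}\Big)\le O\Big(\frac{q^2}{\alpha\epsilon}\log\frac1{\alpha\epsilon}\Big).$$
\end{theorem}

In the next two corollaries $\epsilon=1$ and the error is a small constant.

\begin{corollary}\label{cor:total}
For infinitely many $d$ there is a total class over $\{0,1\}^d$ that is privately learnable with quantum hypotheses from $O(\log^2d)$ examples, while every classical purely private learner for it needs $d^{\Omega(1)}$ examples.
\end{corollary}

\begin{proof}
Anselm, Kundu, Lalonde, and Nayak~\cite{AKLN} construct total Boolean functions of two $d$-bit inputs that have entanglement-assisted one-way protocols with $O(\log d)$ classical bits, and need $d^{\Omega(1)}$ qubits of one-way communication without entanglement. View the sender's inputs as concepts. Example~\ref{exm:protocol} gives $\QRepDim=O(\log d)$, and Theorem~\ref{thm:char} gives the upper bound. Public coins save only $O(\log d)$ bits in a classical protocol~\cite{Newman}, so $\RepDim=d^{\Omega(1)}$ by~\cite{FX}. The lower bound follows from~\cite{BNS}.
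\end{proof}

\begin{corollary}
If a total class is privately learnable with quantum hypotheses from $m$ examples, then for every $\delta\le1/2$ it has a classical $(1,\delta)$-private learner with $O(m\log(m/\delta))$ examples.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:lower} and Claim~\ref{claim:ldim} give $\Ldim(\CCC)\le8m$. Apply Theorem~\ref{thm:MY}.
\end{proof}

\section{Extensions}

\subsection{Using a Hypothesis Many Times}\label{sec:reuse}

We use the quantum union bound of Gao~\cite{Gao}: if projections $\Pi_1,\dots,\Pi_T$ are measured in sequence on a state $\rho$, then all of them accept with probability at least $1-4\sum_i\Tr(\rho(I-\Pi_i))$. Any two-outcome measurement can be made projective with a fresh ancilla.

A learner with error $\alpha/(4T)$ therefore labels $T$ independent test points, all correctly, with probability at least $1-\alpha$. For $\sub_N$ this takes $O(T\log N/(\alpha\epsilon))$ examples, as long as $T\le\alpha N/(16\log(2N))$.

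For total classes much more is true. In Lemma~\ref{lem:upper}, take $t=O(\log(T/\alpha))$, so that the majority errs with probability at most $\alpha/(4T)$. Consider a user who chooses $T$ points, each as a function of the earlier answers. Once $h$ and the user's coins are fixed, the points asked when all answers agree with $h$ form a fixed sequence. So the state $\sigma_h^{\otimes t}$ answers all $T$ queries according to $h$ with probability at least $1-\alpha$. The only change in the sample size is that $\log\frac1{\alpha\epsilon}$ becomes $\log\frac T{\alpha\epsilon}$. In Corollary~\ref{cor:total}, for instance, $O(\log^3d)$ examples support any polynomial number of predictions.

\subsection{The Gap is at Most Exponential}

We finish by showing that Theorem~\ref{thm:main} is optimal up to the constant in the exponent. The proof is the usual classical simulation of quantum protocols by estimating an inner product (see~\cite{SZ}).

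\begin{proposition}\label{prop:max}
If a partial class has a $1$-private learner with quantum hypotheses, error $1/4$, and sample size $m$, then it has a classical $(1,0)$-private learner with error $1/4$ and sample size $O(e^m)$.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:lower} gives a representation of size $m$. Let $u_c=\sigma_c\sigma^{-1/2}$ and $v_x=(2E_x-I)\sigma^{1/2}$, where the inverse is taken on the support of $\sigma$. View these matrices as real vectors with the inner product $\operatorname{Re}\Tr(u^*v)$. Their squared lengths are $\Tr(\sigma_c\sigma^{-1}\sigma_c)\le e^m$ and $\Tr(\sigma(2E_x-I)^2)\le1$. Their inner product is $\Tr(\sigma_c(2E_x-I))$, which is at least $1/2$ if $c(x)=1$ and at most $-1/2$ if $c(x)=0$.

A random hyperplane through the origin thus puts $u_c$ and $v_x$ on the same side with probability $\frac12\pm\Omega(e^{-m/2})$, with the sign determined by $c(x)$. Draw $O(e^m)$ hyperplanes. From the sides on which $u_c$ lies, a majority vote computes $c(x)$ with arbitrarily small constant error at each defined point. The hypotheses given by all sign patterns therefore form a probabilistic representation of size $O(e^m)$. The learner of~\cite{BNS}, which runs the exponential mechanism on the random list, applies unchanged to partial concepts and uses $O(e^m)$ examples.
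\end{proof}

\end{document}
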